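\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Completing the square gives the serial and parallel\\ free-energy bounds of the hierarchical Hopfield network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani bounded from below the free energy (the quenched pressure) of the Hopfield network on Dyson's hierarchical lattice, for serial and for parallel retrieval, by interpolating at every level of the hierarchy. We give a direct proof, for a fixed number of independent unbiased binary patterns, decay exponent $\sigma>1/2$, and any positive temperature and external stimuli. Their mean-field bounds, with a misprinted factor $1/2$ restored in the parallel one, follow by completing the square in the Hamiltonian once.

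If the diagonal of the Hamiltonian is set aside first, the same identity and Jensen's inequality give their improved expressions, which they derived only as approximations. We show that these are rigorous lower bounds, even after an explicit positive constant is added. The bounds for Dyson's ferromagnet are the one-pattern case and need no correlation inequality. We do not claim that any of the bounds is exact.
\end{abstract}

\section*{Introduction}

In Hopfield's model of associative memory \cite{hopfield}, binary neurons interact through couplings built from a list of stored patterns. Amit, Gutfreund and Sompolinsky \cite{AGS} showed that, with finitely many patterns and low noise, each equilibrium state of the fully connected network recalls one of them. Such a network has no geometry. Dyson's hierarchical ferromagnet \cite{dyson} suggests a simple way to add one: the spins are grouped into nested blocks, and the larger a block, the weaker the coupling attached to it.

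Castellana, Barra and Guerra \cite{CBG} proved two lower bounds on the free energy of Dyson's model. The first, called mean-field, uses one interpolation per level. The second, called non-mean-field, uses a two-parameter family of interpolating Hamiltonians, whose remainder is controlled by Griffiths' inequalities. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{source} carried this scheme over to Hebbian couplings and allowed the two halves of the network to recall different patterns. Their main theorem is the mean-field bound for this parallel retrieval \cite[Theorem~6]{source}, which builds on the thermodynamic limit and the serial bound \cite[Theorems~4 and~5]{source}. Since Hebbian couplings have both signs, they could not use Griffiths' inequalities, and they presented the improved expressions as approximations \cite[Theorem~7 and Definition~8]{source}. The companion papers \cite{letter,long} write these expressions with an inequality sign, but refer elsewhere for the derivation. We have not found an earlier proof of that inequality for two or more patterns.

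Here we prove these results without interpolation, for a fixed number of independent unbiased binary patterns and decay exponent $\sigma>1/2$. All levels can be treated at once, because the total coupling attached to a neuron is the same for every neuron. Expanding the Hamiltonian around a trial magnetization therefore leaves a one-body term and a sum of squares, and dropping the squares gives the mean-field bounds. For the improved bounds we average the off-diagonal remainder in the one-body measure instead of an interacting one. There the neurons are independent, and the average is again a square.

Both tools are classical. The first is the inequality $x^2\ge 2xm-m^2$, used for the Curie--Weiss model in, for instance, Guerra's notes \cite[Section~2]{guerra}. The second is the Gibbs--Bogoliubov bound with a product measure; see, for instance, \cite[Appendix~C]{BM}. The trial functions and the centred remainders come from \cite{CBG,source}. Our contribution is to show that these two tools can replace the whole recursive construction, and that they settle the sign left open in \cite{source}.

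Section~1 treats the Hopfield model: the thermodynamic limit (1.1), the mean-field bounds, including the main theorem (1.2), and the improved bounds (1.3). Section~2 deduces the results for Dyson's model, and Section~3 concludes. Appendix~A compares the constrained free energies of serial and parallel configurations in zero field. No result of the cited papers is used in the proofs.

\section{Analysis of the hierarchical Hopfield model}

Fix an integer $p\ge1$, a decay exponent $\sigma>1/2$, an inverse temperature $\beta>0$ and stimuli $h\in\R^p$. (In \cite{source} one also assumes $\sigma<1$, which is not needed here.) Site $i$ carries a neuron $S_i=\pm1$ and a vector $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ of pattern entries. The $\xi_i$ are independent copies of a vector $\xi$ that is uniform on $\{-1,1\}^p$, and $\E$ is the average over them. We write
\[
X_i=\xi_iS_i\in\R^p,\qquad\text{so that}\qquad |X_i|^2=p .
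\]
The average of $X_i$ over a set of sites is the vector of Mattis magnetizations of that set.

\begin{definition}
The Hamiltonian of the hierarchical Hopfield model is given by $H_0=0$ and
\begin{equation}\label{rec}
H_{k+1}(\vec S)=H_k(\vec S_1)+H_k(\vec S_2)-\frac{1}{2\cdot2^{2\sigma(k+1)}}\Big|\sum_{i=1}^{2^{k+1}}X_i\Big|^2 ,
\end{equation}
where $\vec S_1$ and $\vec S_2$ are the left and right halves of $\vec S$, each with its own pattern entries. The free energy of $N=2^k$ neurons is
\[
f_k=\frac1N\,\E\log\sum_{\vec S}\exp\Big(-\beta H_k(\vec S)+\beta\sum_{i=1}^N h\cdot X_i\Big).
\]
\end{definition}

The blocks of level $l$ are the consecutive groups of $2^l$ sites. Let $W_{ij}$ be the sum of $2^{-2\sigma l}$ over those $l\in\{1,\dots,k\}$ for which $i$ and $j$ lie in the same block of level $l$. Then \eqref{rec} says that
\begin{equation}\label{W}
-H_k=\frac12\sum_{l=1}^k2^{-2\sigma l}\sum_{B\text{ of level }l}\Big|\sum_{i\in B}X_i\Big|^2=\frac12\sum_{i,j=1}^NW_{ij}\,X_i\cdot X_j .
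\end{equation}
Each site lies in exactly one block of each level. Hence the three quantities
\[
A_k=\sum_jW_{ij}=\sum_{l=1}^k2^{l(1-2\sigma)},\qquad
D_k=W_{ii}=\sum_{l=1}^k2^{-2\sigma l},\qquad
K_k=\sum_{j\ne i}W_{ij}=A_k-D_k
\]
do not depend on $i$. In the notation $C_y=1/(2^y-1)$ of \cite{source}, their limits are
\[
A=C_{2\sigma-1},\qquad D=C_{2\sigma},\qquad K=C_{2\sigma-1}-C_{2\sigma}>0 .
\]

\begin{definition}
For $c\ge0$ and $m\in\R^p$, the trial free energy is
\[
\Psi_c(m)=\log2+\E\log\cosh\big(\beta\,\xi\cdot(h+cm)\big)-\frac{\beta c}{2}|m|^2 .
\]
\end{definition}

It is the free energy of independent neurons: summing over each $S_i$ separately gives
\begin{equation}\label{free}
\frac1N\,\E\log\sum_{\vec S}\exp\Big(\beta\sum_{i=1}^N\Big[(h+cm)\cdot X_i-\frac c2|m|^2\Big]\Big)=\Psi_c(m).
\end{equation}

\subsection{The thermodynamic limit}

We begin with the existence of the limit. The argument is the monotonicity argument of \cite{CBG,source}, with the interpolation left out.

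\begin{theorem}\label{limit}
For fixed $p$ and $\sigma>1/2$, the sequence $f_k$ increases to a finite limit $f\le f_0+\beta pA/2$.
\end{theorem}

\begin{proof}
The term subtracted in \eqref{rec} lies between $0$ and $\frac p2\,2^{(k+1)(2-2\sigma)}$. Without it, the partition function is the product of those of the two halves. Therefore
\begin{equation}\label{mono}
0\le f_{k+1}-f_k\le\frac{\beta p}{2}\,2^{(k+1)(1-2\sigma)},
\end{equation}
and the right-hand sides sum to $\beta pA/2$.
\end{proof}

\subsection{The mean-field scenario}

Fix $m\in\R^p$ and insert
\begin{equation}\label{expand}
X_i\cdot X_j=m\cdot X_i+m\cdot X_j-|m|^2+(X_i-m)\cdot(X_j-m)
\end{equation}
into \eqref{W}. Since $W$ is symmetric with row sums $A_k$,
\begin{equation}\label{square}
-H_k=A_k\sum_{i=1}^N\Big[m\cdot X_i-\frac12|m|^2\Big]
+\frac12\sum_{l=1}^k2^{-2\sigma l}\sum_{B\text{ of level }l}\Big|\sum_{i\in B}(X_i-m)\Big|^2 .
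\end{equation}
Drop the last term, which is nonnegative, and apply \eqref{free}. This gives $f_k\ge\Psi_{A_k}(m)$. Since $\Psi_c(m)$ is continuous in $c$, we have proved the following.

\begin{theorem}[Mean-field bound for serial retrieval]\label{serial}
For all $k$ and all $m\in\R^p$ we have $f_k\ge\Psi_{A_k}(m)$. For fixed $p$ and $\sigma>1/2$, it follows that $f\ge\sup_m\Psi_A(m)$.
\end{theorem}

Now take $2^{k+1}$ neurons and discard the top-level coupling, as in the left inequality of \eqref{mono}. Apply Theorem~\ref{serial} to the left half with a vector $m_1$ and to the right half with a vector $m_2$:
\begin{equation}\label{halves}
f_{k+1}\ge\tfrac12f_k+\tfrac12f_k\ge\tfrac12\Psi_{A_k}(m_1)+\tfrac12\Psi_{A_k}(m_2).
\end{equation}
Letting $k\to\infty$ completes the proof of the main theorem.

\begin{theorem}[Mean-field bound for parallel retrieval]\label{parallel}
For fixed $p$ and $\sigma>1/2$, and for all $\beta>0$ and $h\in\R^p$,
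\[
f\ge\sup_{m_1,m_2}\bigg\{\log2+\frac12\sum_{a=1}^2\E\log\cosh\Big(\beta\sum_{\mu=1}^p\big(h_\mu+C_{2\sigma-1}m_a^\mu\big)\xi^\mu\Big)
-\frac{\beta C_{2\sigma-1}}{2}\,\frac{|m_1|^2+|m_2|^2}{2}\bigg\}.
\]
\end{theorem}

\begin{remark}
The factor $1/2$ in front of the $\log\cosh$ terms is present in the derivation in \cite{source}, but is missing from the printed statement of Theorem~6 there. It is necessary. For $p=1$ and $m_1=m_2=0$ the printed bound would be $\log2+2\log\cosh\beta h$, which for large $h$ exceeds the upper bound $\log2+\log\cosh\beta h+\beta A/2$ of Theorem~\ref{limit}.
\end{remark}

\begin{remark}
The finite-volume inequality in \cite{source} keeps a third trial vector $m$ for the top level. To recover it, complete the square in the top-level term instead of discarding it. With $\varepsilon=2^{(k+1)(1-2\sigma)}$ this gives $f_{k+1}(h)\ge f_k(h+\varepsilon m)-\beta\varepsilon|m|^2/2$, and one continues as in \eqref{halves}.
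\end{remark}

It remains to identify the optimal order parameters. The parallel supremum separates, so it has the same value as the serial one, and $(m_1,m_2)$ is optimal exactly when both vectors maximize $\Psi_A$. We treat a general $c$, for use in the next subsection.

\begin{proposition}\label{self}
Let $c>0$. The supremum of $\Psi_c$ over $\R^p$ is attained, and every maximizer satisfies
\begin{equation}\label{sc}
m^\mu=\E\,\xi^\mu\tanh\big(\beta\,\xi\cdot(h+cm)\big),\qquad\mu=1,\dots,p .
\end{equation}
In particular $|m^\mu|<1$, so the suprema above may equally be taken over $[-1,1]^p$.
\end{proposition}

\begin{proof}
The function $\Psi_c$ is smooth. It tends to $-\infty$ as $|m|\to\infty$, because $\log\cosh x\le|x|$. Equation \eqref{sc} is $\nabla\Psi_c(m)=0$.
\end{proof}

In zero field the maximizers are those of the ordinary Hopfield model \cite{AGS}. We include a standard concavity argument for completeness; $e_1,\dots,e_p$ is the standard basis of $\R^p$.

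\begin{corollary}\label{crit}
Let $h=0$ and $c>0$. If $\beta c\le1$, the only maximizer of $\Psi_c$ is $0$. If $\beta c>1$, the maximizers are the $2p$ vectors $\pm m_*e_\mu$, where $m_*$ is the positive root of $m_*=\tanh(\beta cm_*)$. Moreover $m_*\sim\sqrt{3(\beta c-1)}$ as $\beta c\downarrow1$.
\end{corollary}

\begin{proof}
The function $y\mapsto\log\cosh\sqrt y$ is strictly concave on $[0,\infty)$, because $\tanh(x)/x$ is strictly decreasing for $x>0$. Since $\E(\xi\cdot m)^2=|m|^2$, Jensen's inequality gives
\[
\Psi_c(m)\le\log2+\log\cosh(\beta cr)-\frac{\beta c}2r^2,\qquad r=|m|,
\]
with equality exactly when $(\xi\cdot m)^2$ is constant. As $\E[\xi^\mu\xi^\nu(\xi\cdot m)^2]=2m^\mu m^\nu$ for $\mu\ne\nu$, this happens exactly when $m$ has at most one nonzero component. The right-hand side has derivative $\beta c(\tanh(\beta cr)-r)$. By strict concavity of $\tanh$ on $[0,\infty)$, its unique maximum is at $r=0$ if $\beta c\le1$, and at $r=m_*$ otherwise. The last claim follows from $\tanh x=x-x^3/3+O(x^5)$.
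\end{proof}

Thus at $h=0$ the mean-field bound has critical point $\beta_c^{MF}=1/C_{2\sigma-1}$. For $\beta>\beta_c^{MF}$ the optimal pairs in Theorem~\ref{parallel} are $(\pm m_*e_\mu,\pm m_*e_\nu)$, with arbitrary signs and arbitrary $\mu,\nu$. The serial pairs ($m_1=m_2$) and the parallel pairs ($m_1\ne m_2$) appear at the same temperature, and all are global maximizers of the bound.

\subsection{The non-mean-field scenario}

The diagonal terms of \eqref{W} are constant, since $|X_i|^2=p$, so there is no reason to estimate them. We set them aside and insert \eqref{expand} only for $i\ne j$. The row sums are now $K_k$, and we get
\[
-H_k=\frac{NpD_k}2+K_k\sum_{i=1}^N\Big[m\cdot X_i-\frac12|m|^2\Big]+R,
\qquad
R=\frac12\sum_{i\ne j}W_{ij}(X_i-m)\cdot(X_j-m).
\]
For given patterns, let $\langle\cdot\rangle$ be the average over $\vec S$ with weights proportional to $\exp\big(\beta\sum_i(h+K_km)\cdot X_i\big)$. By \eqref{free} and Jensen's inequality,
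\[
f_k-\frac{\beta pD_k}2-\Psi_{K_k}(m)=\frac1N\,\E\log\langle e^{\beta R}\rangle\ge\frac\beta N\,\E\langle R\rangle .
\]
The measure $\langle\cdot\rangle$ is a product whose $i$th factor depends on the patterns only through $\xi_i$. Under the joint average $\E\langle\cdot\rangle$, the vectors $X_i$ are therefore independent and identically distributed. Hence
\[
\E\langle R\rangle=\frac12\sum_{i\ne j}W_{ij}\,\big|\E\langle X_1\rangle-m\big|^2\ge0 .
\]
This gives a finite-volume bound. Applying it to the two halves as in \eqref{halves} and letting $k\to\infty$, we obtain the following.

\begin{theorem}[Non-mean-field bounds for serial and parallel retrieval]\label{nmf}
For all $k$ and all $m\in\R^p$ we have $f_k\ge\frac12\beta pD_k+\Psi_{K_k}(m)$. For fixed $p$ and $\sigma>1/2$, with $K=C_{2\sigma-1}-C_{2\sigma}$, it follows that
\[
f\ge\frac{\beta pC_{2\sigma}}2+\sup_{m_1,m_2}\frac{\Psi_K(m_1)+\Psi_K(m_2)}2=\frac{\beta pC_{2\sigma}}2+\sup_m\Psi_K(m).
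\]
\end{theorem}

The two suprema are the parallel and serial approximations of \cite{source}, written with a single normalization of the fields. Both are therefore lower bounds, with $\beta pC_{2\sigma}/2$ to spare. Proposition~\ref{self} and Corollary~\ref{crit} with $c=K$ give their self-consistency equations and, at $h=0$, the critical point $\beta_c^{NMF}=1/K$. (The value printed for $\beta_c^{NMF}$ in \cite[Section~2.3]{source} is its reciprocal.)

\begin{remark}
The bound of Theorem~\ref{nmf} is strictly larger than that of Theorem~\ref{parallel}. Let $m$ maximize $\Psi_A$. Convexity of $\log\cosh$ and \eqref{sc} give
\[
\E\log\cosh\big(\beta\,\xi\cdot(h+Km)\big)\ge\E\log\cosh\big(\beta\,\xi\cdot(h+Am)\big)-\beta D|m|^2 .
\]
Hence $\frac12\beta pD+\Psi_K(m)\ge\Psi_A(m)+\frac12\beta D(p-|m|^2)>\Psi_A(m)$.
\end{remark}

\section{Analysis of the hierarchical Dyson model}

The ferromagnet needs no further argument, because it is the network with one pattern.

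\begin{definition}
For $J>0$, Dyson's Hamiltonian is given by $H^{\rm Dy}_0=0$ and
\[
H^{\rm Dy}_{k+1}(\vec S)=H^{\rm Dy}_k(\vec S_1)+H^{\rm Dy}_k(\vec S_2)-\frac{J}{2^{2\sigma(k+1)}}\sum_{1\le i<j\le2^{k+1}}S_iS_j .
\]
For $h\in\R$, its free energy is $f_k^{\rm Dy}=2^{-k}\log\sum_{\vec S}\exp\big(-\beta H_k^{\rm Dy}+\beta h\sum_iS_i\big)$.
\end{definition}

Unrolling the recursion gives $-H^{\rm Dy}_k=\frac J2\sum_{i\ne j}W_{ij}S_iS_j$. For $p=1$ the $X_i$ are themselves Ising spins. Comparing with \eqref{W}, we find
\[
f_k^{\rm Dy}(\beta,J,h)=f_k(\beta J,h/J)\big|_{p=1}-\frac{\beta JD_k}2 .
\]
Theorems~\ref{limit}--\ref{nmf} now yield Theorems~1--3 of \cite{source}, whose pure-state cases are due to \cite{CBG}.

\begin{theorem}
Let $\sigma>1/2$, and put $\psi_c(m)=\log2+\log\cosh(\beta h+\beta Jcm)-\beta Jcm^2/2$. The limit $f^{\rm Dy}=\lim_kf_k^{\rm Dy}$ exists, and for all $m_1,m_2\in\R$,
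\[
f^{\rm Dy}\ge\frac{\psi_A(m_1)+\psi_A(m_2)}2-\frac{\beta JC_{2\sigma}}2,
\qquad
f^{\rm Dy}\ge\frac{\psi_K(m_1)+\psi_K(m_2)}2 .
\]
\end{theorem}

The pure state is $m_1=m_2$, and the mixture state is $m_1=-m_2$. By Proposition~\ref{self}, the optimal parameters solve $m_a=\tanh(\beta h+\beta Jcm_a)$, with $c=A$ in the first bound and $c=K$ in the second. At $h=0$, Corollary~\ref{crit} shows that both states are optimal, and that the two bounds have critical exponent $1/2$ and critical points
\[
\beta_c^{MF}=\frac{2^{2\sigma-1}-1}{J},\qquad
\beta_c^{NMF}=\frac{(2^{2\sigma}-1)(1-2^{1-2\sigma})}{J}.
\]

\section{Outlook and conclusions}

The mean-field bound comes from the single identity \eqref{square}, and its parallel form adds only the positivity of the top-level term. The improved bound is the ordinary product-measure bound once the self-interaction has been removed. This explains the shift from $C_{2\sigma-1}$ to $C_{2\sigma-1}-C_{2\sigma}$, and it explains why the signs of the Hebbian couplings cause no difficulty.

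The finite-volume inequalities hold for every $p$ and $k$, so they include loads that grow logarithmically with $N$. The limits are taken at fixed $p$, as in the proofs of \cite{source}. With this normalization that restriction is necessary: Theorem~\ref{nmf} with $m=0$ gives $f_k\ge\log2+\beta pD_k/2$, which diverges if $p$ grows with $k$.

The critical points and exponents above are those of the bounds. We have not determined those of the model, and we have not addressed the dynamical and storage-capacity questions discussed in \cite{source}.

\section*{Appendix A: Comparison of the two states}

Serial and parallel retrieval can also be compared without a trial function. This is not needed for the theorems above. Let $h=0$ and $0<r\le1$. Let $f^{\mu\nu}_{k+1}$ be defined as $f_{k+1}$, but with the sum restricted to configurations whose left half has Mattis magnetization at least $r$ along pattern $\mu$ and whose right half has Mattis magnetization at least $r$ along pattern $\nu$. This set is never empty, since each half may copy its pattern.

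\begin{proposition}
For $h=0$ and all $\mu,\nu$, we have $\big|f_{k+1}^{\mu\nu}-f_{k+1}^{\mu\mu}\big|\le\frac12\beta p\,2^{(k+1)(1-2\sigma)}$.
\end{proposition}

\begin{proof}
Let $g_k$ be the free energy of $2^k$ neurons restricted to magnetization at least $r$ along one given pattern. The patterns are exchangeable and $H_k$ is symmetric in them, so $g_k$ does not depend on the pattern chosen. The proof of \eqref{mono} applies to the restricted sums and gives $0\le f_{k+1}^{\mu\nu}-g_k\le\frac12\beta p\,2^{(k+1)(1-2\sigma)}$ for every pair $\mu,\nu$.
\end{proof}

For fixed $p$ and $\sigma>1/2$, recalling two different patterns in the two halves thus has the same limiting free energy as recalling the same pattern in both.

\end{document}
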